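# A SHORT ROUTE TO PRIVATE PROPHET INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The manuscript *Private Prophets* shows that a competitive stopping rule can be learned from samples under pure differential privacy, whether the learner publishes a threshold or only the selected index. We give simpler, self-contained proofs of its three headline theorems, all based on one stopping rule with explicit output probabilities.

For single-sample thresholds, exchanging one sample with one online value replaces the concentration argument. For index privacy, one application of Jensen's inequality replaces all tail estimates and case distinctions. This also improves the privacy parameter for $L$ samples from $512/L$ to $2/L$, at the same competitive ratio.

## 1 INTRODUCTION

A gambler who inspects independent nonnegative values in order, and may keep only the current one, can secure half of the expected maximum (Krengel & Sucheston, 1978). One sample from each distribution already suffices: the gambler posts the largest sample as a threshold (Rubinstein et al., 2020). That rule, however, publishes a training point.

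Anonymous (2026), which we call [PP], determines what it costs to protect the samples by differential privacy. Its proofs use three different mechanisms. Each analysis isolates events on which the samples and the noise behave typically, and then bounds the probability of each failure. The resulting theorems are clean, which suggests the following question:

> Can private prophet inequalities be read off from the output probabilities of a single elementary rule?

### 1.1 Our Contribution

We show that they can. The next three statements are Theorems 1.1–1.3 of [PP], in some places with better constants. Our contribution is their proofs.

The first is the main result of [PP] on thresholds. Values lie in $[0,B]$, an additive loss $B_0\in(0,B)$ is allowed, and $k=\lceil\log_2(B/B_0)\rceil$.

**Theorem 1.1** (Informal, see Theorems 2.2 and 2.3). *From one sample per distribution, an $\varepsilon$-private threshold can earn $\frac38(\mathsf{OPT}_q-B_0)$ for $q=O((\log k)/\varepsilon)$. This order of $q$ is optimal.*

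With more samples, the benchmark becomes the expected maximum.

**Theorem 1.2** (Informal, see Theorem A.1). *From $L$ samples per distribution, an $\varepsilon$-private threshold can earn $\frac13\mathsf{OPT}-B\exp(-\exp(\min\{1,\varepsilon\}L/10^5))$.*

The third theorem has the longest proof in [PP], and it is where we save the most.

**Theorem 1.3** (Informal, see Theorem 3.1). *From $L\ge16$ samples per continuous distribution, a $(2/L)$-index private mechanism can earn $\frac1{10}\mathsf{OPT}$.*

The version in [PP] requires $L\ge512$ and has privacy parameter $512/L$.

We claim no simplification of the lower bounds. Section 2.2 repeats the packing argument of [PP], since sharpness is part of Theorem 1.1. We do not revisit the separate lower bound for index privacy (Theorem 3.2 of [PP]).

### 1.2 Related Work

**Differential Privacy** Our stopping rule is not new. It has the output distribution of AboveThreshold (Dwork et al., 2009) run with Gumbel noise. Durfee (2023, Lemmas 3.2 and 3.3) established its privacy and closed form, and used AboveThreshold on a geometric grid to estimate quantiles. We prove the few facts we need about it. Our exchange lemma adapts the folklore replace-one argument that privacy implies generalization in expectation (see Dwork et al., 2015, Section 2.1). Here the coordinate to be replaced depends on the data. Packing lower bounds go back to Hardt & Talwar (2010).

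**Prophet Inequalities** The closest work is [PP], which contains the only earlier proofs of these theorems that we know of. We keep its idea of querying sample counts, its use of the aggregate tail function $\lambda$ with identity (3), and its smoothing of row maxima in the multiple-sample setting. None of its lemmas is assumed.

The symmetry between samples and online values is central to Azar et al. (2014) and Rubinstein et al. (2020). Ezra (2024) and Zhang (2026) give short proofs of the non-private single-sample inequality by comparing tail probabilities, as we do in Section 3. The appendix uses the threshold decomposition of Samuel-Cahn (1984). Azize et al. (2026) study a different model, in which the distributions are known and the online values are locally private.

### 1.3 Preliminaries

**Prophet Inequalities** The online vector $\mathbf x=(x_1,\dots,x_n)$ has independent nonnegative coordinates. The dataset $\mathbf s$ consists of $L$ further independent copies $\mathbf s_1,\dots,\mathbf s_L$ of $\mathbf x$. Write $M(\mathbf x)$ for the largest coordinate and $x_{(q)}$ for the $q$-th largest, and set
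$$\mathsf{OPT}=\mathbb E[M(\mathbf x)],\qquad \mathsf{OPT}_q=\mathbb E[x_{(q)}].$$
The reward $\mathsf{ALG}$ is the accepted value, or zero if nothing is accepted. A threshold mechanism computes a random $T=T(\mathbf s)\ge0$ and accepts the first $x_i\ge T$. We write $u_+=\max\{u,0\}$.

**Differential Privacy** Datasets are *neighbors* if they differ in at most one scalar entry. An output is *$\varepsilon$-private* if passing to a neighbor multiplies the probability of any event by at most $e^\varepsilon$. The same bound then holds for the expectation of any nonnegative function of the output. An online mechanism is *$\varepsilon$-index private* if, for each fixed $\mathbf x$, its selected index in $[n]\cup\{\perp\}$ is $\varepsilon$-private. Here $\perp$ means no selection.

**The Stopping Rule** Let $c(\mathbf s,t)$ be the number of entries of $\mathbf s$ that are at least $t$.

> **Algorithm 1** SCAN$(\theta,r)$
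>
> **Require:** A dataset $\mathbf s$, parameters $\theta>0$ and $r\ge 0$, and points $t_1,\dots,t_N$ arriving in order.
>
> 1. When $t_i$ arrives, set $w_i=e^{\theta(r-c(\mathbf s,t_i))}$ and $W_i=w_1+\dots+w_i$.
> 2. With probability $w_i/(1+W_i)$, stop and return $i$. Otherwise pass $t_i$.
> 3. If every point is passed, return $\perp$.

We put $W_0=0$ and regard all weights as defined even after the rule stops.

**Lemma 1.4** (Durfee, 2023). *For fixed points $t_1,\dots,t_N$, the output of* SCAN$(\theta,r)$ *is $2\theta$-private. For every dataset,*
$$\mathbb P(\text{pass }t_1,\dots,t_i)=\frac1{1+W_i},\qquad \mathbb P(\text{return }i)=\frac{w_i}{(1+W_{i-1})(1+W_i)}.\tag{1}$$

*Proof.* Once reached, $t_i$ is passed with probability $(1+W_{i-1})/(1+W_i)$. These factors telescope to give (1).

Of two neighbors, one arises from the other by lowering an entry. This lowers each count by $0$ or $1$, so it multiplies each $w_i$ and each $1+W_i$ by a factor in $[1,e^\theta]$. By (1), the probability of each output, including $\perp$, is multiplied by a factor in $[e^{-2\theta},e^\theta]$. ∎

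To obtain a threshold, fix a grid $b_0<b_1<\dots<b_K$, run SCAN on $b_1,\dots,b_K$, and let $J\in\{0,\dots,K\}$ be the number of points passed. The weights are now nondecreasing, so $w_j\le W_j\le Kw_j$. For a fixed dataset and $1\le j\le K$, equation (1) gives
$$\mathbb P(J\ge j)\le e^{\theta(c(\mathbf s,b_j)-r)},\qquad \mathbb P(J<j)\le Ke^{\theta(r-c(\mathbf s,b_j))}.\tag{2}$$

### 1.4 Our Techniques

**Threshold Privacy** By (2), it is easy to find a high private threshold that some *sample* meets. The difficulty is to show that some *online value* meets it too. In [PP], this is done by conditioning on all $2n$ values, estimating how two groups of top values split between the two sides, and intersecting the resulting events with a rank guarantee. We let privacy make the transfer. If the overall maximum is a sample, exchanging it with its online partner moves it online. Only one sample changes, so the distribution of the threshold barely moves.

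**Index Privacy** The proof in [PP] has five claims. It introduces two value levels, splits the reward into base and excess, and combines Chernoff, Chebyshev and Laplace tail bounds. One obstacle is that reaching an element and accepting it depend on the same samples. We observe that the selection probability in (1) is bounded below by a *jointly convex* function of the current count and the past weight. Jensen's inequality makes their dependence irrelevant, and only their two means are needed.

## 2 THRESHOLD PRIVACY

In this section all values lie in $[0,B]$.

### 2.1 Upper Bound

Let $L=1$, so that $\mathbf s$ and $\mathbf x$ are independent and identically distributed vectors. The following lemma lets us evaluate any private threshold on its own training data.

**Lemma 2.1** (One exchange). *Every $\varepsilon$-private threshold $T$ satisfies*
$$\mathbb E\big[T\,\mathbf 1\{T\le M(\mathbf s)\}\big]\le(1+e^\varepsilon)\,\mathbb E[\mathsf{ALG}].$$

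*Proof.* Let $g(\mathbf s,y)$ be the expectation of $T(\mathbf s)\mathbf 1\{T(\mathbf s)\le y\}$ over the mechanism's coins. A threshold that is met earns at least its own value, so $\mathbb E[g(\mathbf s,M(\mathbf x))]\le\mathbb E[\mathsf{ALG}]$.

Let $Y=\max\{M(\mathbf s),M(\mathbf x)\}$, and let $I$ be the first index with $\max\{s_I,x_I\}=Y$. Exchange $s_I$ and $x_I$ to obtain $(\mathbf s',\mathbf x')$. For each fixed $i$, exchanging $s_i$ and $x_i$ preserves both the joint distribution and the event $\{I=i\}$. Hence $(\mathbf s',\mathbf x')$ is distributed as $(\mathbf s,\mathbf x)$.

At least one of $M(\mathbf x)$ and $M(\mathbf x')$ equals $Y\ge M(\mathbf s)$. Since $g$ is nonnegative and nondecreasing in $y$, and $\mathbf s'$ is a neighbor of $\mathbf s$,
$$g(\mathbf s,M(\mathbf s))\le g(\mathbf s,M(\mathbf x))+g(\mathbf s,M(\mathbf x'))\le g(\mathbf s,M(\mathbf x))+e^\varepsilon g(\mathbf s',M(\mathbf x')).$$
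Taking expectations proves the lemma. ∎

As in [PP], we assume that $0<\varepsilon\le1$ and that $n$ is at least the stated rank $q$.

**Theorem 2.2** (Upper bound). *For $q=\lceil\frac{20}{\varepsilon}\ln(140k+20)\rceil$, some $\varepsilon$-private single-sample threshold mechanism guarantees*
$$\mathbb E[\mathsf{ALG}]\ge\frac38(\mathsf{OPT}_q-B_0)_+\ge\frac{1-e^{-1}}2(\mathsf{OPT}_q-B_0).$$

*Proof.* Take $K=7k$, $b_0=0$, and $b_j=B_0(10/9)^{j-1}$ for $1\le j\le K$. Since $(10/9)^7>2$, every $v\in[B_0,B]$ has a grid point in $[0.9v,v]$. Run SCAN on this grid with
$$\theta=\frac\varepsilon{10},\qquad r=\frac{\ln(20(K+1))}\theta,$$
and post $T=b_J$. This threshold is $(\varepsilon/5)$-private by Lemma 1.4. Note that $q\ge2r$.

Fix $\mathbf s$ with $s_{(q)}\ge B_0$. A grid point in $[0.9s_{(q)},s_{(q)}]$ has count at least $2r$. The first grid point above $M(\mathbf s)$, if there is one, has count zero. Applying (2) at these two points gives
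$$\mathbb P(T<0.9s_{(q)})+\mathbb P(T>M(\mathbf s))\le(K+1)e^{-\theta r}=\frac1{20}.$$
Thus $\mathbb E[T\mathbf 1\{T\le M(\mathbf s)\}\mid\mathbf s]\ge0.95\cdot0.9\,(s_{(q)}-B_0)_+$. This also holds trivially when $s_{(q)}<B_0$. Lemma 2.1 and $\mathbb E[s_{(q)}]=\mathsf{OPT}_q$ now yield
$$\mathbb E[\mathsf{ALG}]\ge\frac{0.855}{1+e^{1/5}}\,\mathbb E[(s_{(q)}-B_0)_+]\ge\frac38(\mathsf{OPT}_q-B_0)_+.\qquad∎$$

### 2.2 Lower Bound

The following is the packing argument of [PP], written once for every number of samples.

**Theorem 2.3** (Lower bound). *Let $0<\gamma\le1$ and $1\le q<n$. If an $\varepsilon$-private threshold mechanism with $L$ samples earns at least $\gamma(\mathsf{OPT}_q-B_0)$ in expectation on every instance, then*
$$N:=\big\lfloor\log_{4/\gamma}(B/B_0)\big\rfloor\le\frac2\gamma\,e^{\varepsilon L(q+1)}.$$

*Proof.* Put $v_j=(4/\gamma)^jB_0$. For $1\le j\le N$, consider the deterministic instance consisting of $v_{j-1}$, then $q$ copies of $v_j$, then zeros. The required reward is $\gamma(v_j-B_0)\ge3\gamma v_j/4$. A threshold outside $(v_{j-1},v_j]$ earns at most $v_{j-1}=\gamma v_j/4$, so this interval must have probability at least $\gamma/2$.

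The dataset has $L(q+1)$ nonzero entries. By privacy, the same interval has probability at least $\frac\gamma2e^{-\varepsilon L(q+1)}$ on the all-zero dataset. The $N$ intervals are disjoint, which gives the bound. ∎

For $L=1$, constant $\gamma$ and large $k$, this forces $q=\Omega((\log k)/\varepsilon)$. Read with $q$ fixed, it bounds $B_0$ from below. This completes Theorem 1.1. For $q=1$, it shows that the doubly exponential form of the error in Theorem 1.2 is necessary.

## 3 INDEX PRIVACY

### 3.1 Upper Bound

We now feed the online values themselves to the rule. The mechanism runs SCAN$(1/L,0)$ on $x_1,\dots,x_n$. That is, on reaching $x_i$, it accepts with probability
$$\frac{w_i}{1+w_1+\dots+w_i},\qquad\text{where } w_i=e^{-c(\mathbf s,x_i)/L}.$$

**Theorem 3.1** (Index privacy). *This mechanism is $(2/L)$-index private. If $L\ge16$ and the values have continuous distribution functions on $[0,\infty)$, then*
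$$\mathbb P(\mathsf{ALG}>t)\ge\frac1{10}\,\mathbb P(M(\mathbf x)>t)\qquad\text{for all }t\ge0.$$
*In particular, $\mathbb E[\mathsf{ALG}]\ge\frac1{10}\mathsf{OPT}$.*

*Proof.* Privacy is Lemma 1.4. For the reward, put $\lambda(t)=\sum_i\mathbb P(x_i\ge t)$ and $\mu=1+1/L$. A uniformly chosen coordinate $x_I$ has the continuous tail function $\lambda/n$, so $\lambda(x_I)$ is uniform on $[0,n]$. Thus, for measurable $f\ge0$,
$$\sum_i\mathbb E[f(\lambda(x_i))]=\int_0^nf(u)\,du.\tag{3}$$

*The two means.* For fixed $z$, the count $c(\mathbf s,z)$ is a sum of independent indicators with total mean $L\lambda(z)$. An indicator $\xi$ of mean $p$ satisfies
$$\mathbb E[e^{-\xi/L}]=1-p(1-e^{-1/L})\le e^{-p/(L+1)},$$
because $e^{-1/L}\le L/(L+1)$. Multiplying these bounds gives $\mathbb E[w_i\mid x_i]\le e^{-\lambda(x_i)/\mu}$. By (3),
$$\mathbb E[W_n]\le\int_0^\infty e^{-u/\mu}\,du=\mu.$$

*Jensen's inequality.* The function
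$$\varphi(u,v)=\frac{e^{-u}}{(1+v)(2+v)},\qquad u,v\ge0,$$
is convex because its logarithm is convex, and it decreases in $v$. The past weight $W_{i-1}$ is independent of $x_i$ and has mean at most $\mu$. Using (1) with $w_i\le1$, and then Jensen's inequality, we obtain
$$\mathbb P(\text{accept }i\mid x_i)\ge\mathbb E\Big[\varphi\Big(\frac{c(\mathbf s,x_i)}L,W_{i-1}\Big)\,\Big|\,x_i\Big]\ge\frac{e^{-\lambda(x_i)}}{(1+\mu)(2+\mu)}.\tag{4}$$

*Summing over arrivals.* If $\lambda(x_i)<\lambda(t)$, then $x_i>t$. Combining (4) with (3) for $f(u)=e^{-u}\mathbf 1\{u<\lambda(t)\}$ therefore gives
$$\mathbb P(\mathsf{ALG}>t)\ge\frac{1-e^{-\lambda(t)}}{(1+\mu)(2+\mu)}\ge\frac{1-e^{-1}}{(1+\mu)(2+\mu)}\,\min\{1,\lambda(t)\}.$$
The minimum is at least $\mathbb P(M(\mathbf x)>t)$. For $L\ge16$ the denominator is below $6.32$, while $1-e^{-1}>0.632$. This proves the tail bound, and integrating over $t$ gives the bound on the expectation. ∎

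## A THRESHOLD PRIVACY: MULTIPLE SAMPLES

Here we keep the outline of [PP]: smooth the row maxima and find a private median. Two steps become easier. Smoothing by a factor close to one lets the classical threshold bound apply directly. Also, (2) needs to be checked at only two grid points, so no uniform convergence theorem is required.

We use Hoeffding's lemma (Hoeffding, 1963) in the following form: if $C\sim\mathrm{Bin}(L,p)$ and $a\in\mathbb R$, then $\mathbb E[e^{a(C-Lp)}]\le e^{a^2L/8}$.

**Theorem A.1.** *Let $\varepsilon>0$, and let all values lie in $[0,B]$. Some $\varepsilon$-private threshold mechanism with $L$ samples guarantees*
$$\mathbb E[\mathsf{ALG}]\ge\frac13\mathsf{OPT}-\eta,\qquad\text{where }\ \eta=B\exp\big(-e^{y/10^5}\big)\ \text{ and }\ y=\min\{1,\varepsilon\}L.$$

*Proof.* We may assume $\varepsilon\le1$. If $y<1000$, then $\eta>B/3$ and any constant threshold works. So assume $y\ge1000$, and write $M=M(\mathbf x)$.

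*The mechanism.* Take $b_j=\eta e^{j/1000}$ for $0\le j\le K:=\lceil1000e^{y/10^5}\rceil$, so that $b_K\ge B$. Draw $U,U_1,\dots,U_L$ independently and uniformly from $[0,1/20]$. Run SCAN$(\varepsilon/2,L/2)$ on the grid, using the dataset $\mathbf z$ with entries $z_\ell=M(\mathbf s_\ell)e^{-U_\ell}$, and post $T=b_Je^U$. For fixed $U,U_1,\dots,U_L$, one entry of $\mathbf s$ affects at most one entry of $\mathbf z$. Hence $T$ is $\varepsilon$-private by Lemma 1.4.

Let $p_j=\mathbb P(M\ge b_je^U)$. Then $c(\mathbf z,b_j)\sim\mathrm{Bin}(L,p_j)$ and $p_K=0$. Moreover, $0\le p_{j-1}-p_j\le0.02$, because given $M$, the event $b_{j-1}\le Me^{-U}<b_j$ confines $U$ to an interval of length $1/1000$. Call $j$ *good* if $p_j\le0.62$ and either $j=0$ or $p_j\ge0.4$.

*The index $J$ is usually good.* Let $u$ be the least index with $p_u\le0.62$, and let $v$ be the least positive index with $p_v<0.4$. Every $j$ with $u\le j<v$ is good. If $u=0$, the event $J<u$ is empty, and otherwise $p_u>0.6$. Average (2) at $u$ and $v$ over the dataset and apply Hoeffding's lemma. With $\theta=\varepsilon/2\le1/2$, this gives
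$$\mathbb P(J<u)+\mathbb P(J\ge v)\le(K+1)e^{-\theta L/10+\theta^2L/8}\le1002\,e^{y/10^5-3y/160}<\frac1{10}.$$

*A good index earns enough.* A fixed threshold $t$ earns
$$t\,\mathbf 1\{M\ge t\}+\sum_i(x_i-t)_+\,\mathbf 1\{x_h<t\text{ for all }h<i\}.$$
By independence and $\sum_i(x_i-t)_+\ge(M-t)_+$, the expectation of this reward is at least
$$t\,\mathbb P(M\ge t)+\mathbb P(M<t)\,\mathbb E[(M-t)_+].$$
Given $J=j$, the threshold lies between $b_j$ and $\tau:=e^{1/20}b_j$. Averaging over $U$ yields
$$\mathbb E[\mathsf{ALG}\mid J=j]\ge p_jb_j+(1-p_j)\,\mathbb E[(M-\tau)_+].$$
Suppose $j$ is good, so that $1-p_j\ge0.38$. If $j\ge1$, then $p_jb_j\ge0.4\cdot0.95\,\tau=0.38\tau$. If $j=0$, then $0.38\tau\le\eta$. In both cases,
$$\mathbb E[\mathsf{ALG}\mid J=j]\ge0.38\big(\tau+\mathbb E[(M-\tau)_+]\big)-\eta\ge0.38\,\mathsf{OPT}-\eta.$$
Since rewards are nonnegative, $\mathbb E[\mathsf{ALG}]\ge0.9\cdot0.38\,\mathsf{OPT}-\eta\ge\frac13\mathsf{OPT}-\eta$. ∎
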